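\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Higher-order Latent Space Models Can Be Recovered\\ from Their Dyadic Projections}
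\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Summing the layers of a multi-layer network, or replacing a hypergraph by its weighted clique expansion, is usually thought to destroy its higher-order structure. We prove that, for latent space models with a logistic link and continuously distributed positions, this structure survives. Under explicit non-degeneracy conditions, the mean of the summed network determines every component of a mixture multi-layer model, and the mean of the clique expansion determines the latent positions and the whole third-order interaction tensor of a hypergraph model. The first result rests on a uniqueness theorem for sums of logistic low-rank kernels, which we derive from the Ax--Schanuel theorem. We then show that the projection has a Lipschitz inverse, and give a polynomial-time algorithm that inverts it without a warm start. Its squared error is $O(1/D)$, where $D$ is the average degree of the projection. Up to a constant, this cannot be improved even with the full adjacency tensor, the layer labels and the interaction tensor in hand. The guarantee holds for any number of arbitrarily sparse layers, and gives consistency as soon as the total number of edges or hyperedges is superlinear in the number of vertices.
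\end{abstract}

\section{Introduction}
Many relational data sets record interactions among more than two entities. An edge of a \emph{multi-layer} network \citep{kivela} involves two vertices and a layer, an edge of a \emph{dynamic} network involves two vertices and a time, and a hyperedge of a \emph{hypergraph} involves three or more vertices. Often only the \emph{dyadic projection} is analyzed or even recorded: for each pair of vertices, the number of interactions in which both take part. A main motivation for higher-order methods is that this projection hides structure \citep{benson}.

For block models the loss is well understood. Communities can often be found from the summed layers \citep{paul} or from the clique expansion \citep{ghosh,gaudio}. But the mean of the projection involves only one average of the layer-wise connection matrices, or one contraction of the hyperedge probability tensor. When the layers cancel in this average, even the communities disappear from it, and there is evidence of a computational barrier for the full data \citep{lei}.

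The higher-order latent space model (hLSM) of \citet{lyu} extends the model of \citet{hoff} to all three kinds of data. It obtains the interaction probabilities by applying a link function to a tensor of low Tucker rank. \citet{lyu} fit the model to the full adjacency tensor by gradient descent, assuming a warm start. For a mixture of $L$ dense layers on $n$ vertices, their squared error bound is of order $(nL)^{-1}+n^{-2}$. It stops improving at $L\asymp n$, which they attribute in part to the difficulty of the mixture. Related multi-layer models, with degree effects and an arbitrary interaction matrix in each layer, are studied by \citet{zxz}, \citet{liu} and \citet{xie}; the last two papers prove limit theorems for dense layers. \citet{zhen} analyze a penalized likelihood for sparse hypergraphs with a diagonal core. All of these methods use the full tensor.

We ask how much of an hLSM can be learned from its projection alone. A nonlinear link appears to make matters worse. The mean of the projection is an average of nonlinear functions of several unknown low-rank matrices, and inverting the link does not restore low rank. It is not even clear that the latent positions can be recovered. We show that the nonlinearity in fact preserves the entire model.

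Several earlier works try to undo a projection. \citet{abraham} reconstruct several latent metrics from a union of small-world graphs, assuming nearly uniform positions and metrics with small local correlation. Our components may share exactly the same positions. \citet{valles} fit multi-layer block models to aggregated graphs by Bayesian inference. \citet{bresler} recover the hyperedges of a sufficiently sparse random hypergraph from the cliques of its projection, whereas we use only the mean of the projection and allow dense hypergraphs. Sums of logistic functions are classically identifiable when their arguments are observed \citep{sussmann,albertini}; see also \citet{li}. Here the arguments are latent. Two-component Bradley--Terry mixtures are generically identifiable from pairwise comparisons \citep{zzll}. Their kernels are additive, a case that our uniqueness theorem excludes.

The paper makes four contributions. First, we prove that a sum of logistic functions of finite-rank kernels has an essentially unique decomposition, provided that certain two-by-two contrasts do not vanish (Theorem~\ref{thm:unique}). For the linear link, uniqueness of this kind requires a third mode \citep{kruskal}. Second, we prove that the projection identifies both the mixture multi-layer model and the hypergraph model (Theorem~\ref{thm:ident}). Third, we turn identifiability into a Lipschitz bound whose constant does not depend on $n$ (Theorem~\ref{thm:stable}), and give a polynomial-time algorithm that tolerates any noise of small spectral norm (Theorem~\ref{thm:algo}). Finally, we show that the algorithm attains the minimax rate of an oracle that sees the full tensor (Theorem~\ref{thm:main}). Under our conditions, this removes the saturation at $L\asymp n$, the warm start, and every requirement on the density of individual layers. For hypergraphs, any superlinear number of hyperedges gives consistency, well below the order $n^{3/2}$ used by unfolding methods in tensor completion \citep{xia}.

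\paragraph{Notation and Preliminaries}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\fro{\cdot}$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms of a matrix. A symmetric tensor $\bC\in\R^{r\times r\times r}$ is viewed as a trilinear form, so that $\bC(x,y,\cdot)$ is a vector and $\bC(x,\cdot,\cdot)$ is a matrix. The Wasserstein distance is $W_1$. Analytic means real-analytic. We often use the fact that an analytic function on a connected open set vanishes identically if it vanishes on a set of positive Lebesgue measure. Positive constants $c,C$ may change from line to line. They depend only on the radius $R$ and the reference model introduced below.

\section{Dyadic Projection of Higher-order Latent Space Models}\label{sec:model}
Vertex $i\in[n]$ has a fixed latent position $u_i\in\R^r$. As in \citet{lyu}, the matrix $U^*$ with rows $u_i^\top$ is normalized by $n^{-1}U^{*\top}U^*=I_r$. An interaction with linear predictor $t$ occurs, independently of the others, with probability $\rho g(t)$, where
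\[
g(t)=g_\tau(t)=\frac{e^t}{1+\tau e^t},\qquad \tau\in[0,1].
\]
Both $\rho$ and $\tau$ are known and may depend on $n$. The choice $\rho=\tau=1$ is the logistic link. The choice $\rho=\tau<1$ is the logistic link with intercept $\log\rho$, the usual model for sparse networks. The choice $\tau=0$ is the log-linear link.

In each model below, the third participant of an interaction selects a symmetric matrix $B$, and the first two interact through $u_i^\top Bu_{i'}$. The law $G_{\mu,\theta}$ of $B$ depends on a finite-dimensional parameter $\theta$ and possibly on the law $\mu$ of the positions. Define the \emph{projected kernel} and the \emph{mean interaction matrix} by
\begin{equation}\label{eq:K}
K_{\mu,\theta}(x,y)=\int g(x^\top By)\,G_{\mu,\theta}(dB),\qquad \bar B_{\mu,\theta}=\int B\,G_{\mu,\theta}(dB).
\end{equation}
For $z=(x_1,\dots,x_n,\theta)$, let $\mu_z$ be the empirical law of the $x_i$, and let $P(z)$ be the $n\times n$ matrix with entries $K_{\mu_z,\theta}(x_i,x_{i'})$. The true parameter is $z^*=(u_1,\dots,u_n,\theta^*)$, and $P^*=P(z^*)$. We observe only a matrix of counts $S$ with $\E S\approx\lambda P^*$, where $\lambda$ is specified below. The average degree of $S$ is of order
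\[
D:=n\lambda .
\]

\subsection{Mixture Multi-layer Latent Space Model}
In the mixture multi-layer model (MMLSM), layer $l\in[L]$ has an unknown class $s_l\in[m]$. Its symmetric adjacency matrix satisfies
\[
[A_l]_{ii'}\sim\text{Bernoulli}\big(\rho g(u_i^\top B^*_{s_l}u_{i'})\big),\qquad i\le i'.
\]
This is the model of \citet{lyu}, written in terms of its global positions $U^*$. The local positions of class $j$ span the column space of $\Theta_j^*=U^*B_j^*U^{*\top}$, and $B_j^*$ may be singular. Let $p_j^*$ be the fraction of layers in class $j$. We have
\[
\theta=(p_j,B_j)_{j\le m},\qquad G_{\mu,\theta}=\sum_jp_j\delta_{B_j},\qquad S=\sum_lA_l,\qquad\lambda=\rho L .
\]

\subsection{Hypergraph Latent Space Model}
In the hypergraph model (hyper-LSM), each triple $i<i'<i''$ is a hyperedge with probability $\rho g(\bC^*(u_i,u_{i'},u_{i''}))$, where $\bC^*$ is symmetric. For $i\ne i'$, the entry $S_{ii'}$ counts the hyperedges containing $i$ and $i'$, and $S_{ii}=0$. Here $\theta=\bC$, $\lambda=\rho n$, and $G_{\mu,\theta}$ is the law of $\bC(w,\cdot,\cdot)$ for $w\sim\mu$. Thus $\bar B_{\mu,\theta}=\bC(\bar u,\cdot,\cdot)$, where $\bar u$ is the mean of $\mu$.

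\subsection{Dynamic Latent Space Model}
A dynamic network that switches among $m$ regimes is an MMLSM whose layers are indexed by time. Its projection is the network accumulated over the observation period, with the time stamps deleted.

\section{Least Squares Estimation by Greedy Block Descent}\label{sec:algo}
Fix a known radius $R\ge1$. Let $\cT$ be the set of $\theta$ with $p_j\in[0,1]$ and $\fro{B_j}\le R$ in the MMLSM, or with $\fro{\bC}\le R$ in the hyper-LSM. The feasible set is
\[
\cZ=\big\{z:\ \max_i|x_i|\le R,\ \ \theta\in\cT,\ \ \sigma_{\min}(\bar B_{\mu_z,\theta})\ge1/R\big\},
\]
where $\sigma_{\min}$ is the smallest of the $r$ singular values. On this set $g\le\bar g:=e^{R^4}$. We assume $\rho\le\max\{\tau,1/(2\bar g)\}$, which keeps all probabilities away from one.

Rotating the positions and the interaction parameters by one orthogonal matrix, or relabelling the classes, preserves both $\cZ$ and $P(z)$. Put $\|z\|^2=n^{-1}\sum_i|x_i|^2+|\theta|^2$. Let $\dist(z,z^*)$ be the minimum of $\|z-z^*\|$ over these transformations of $z^*$. Its square bounds the error of the positions and that of the interaction parameters together.

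Given a matrix $Y$ that approximates $P^*$, we minimize
\[
f(z)=\big\|\Psi(z)-(Y/n,\,I_r)\big\|_{\rm F}^2,\qquad \Psi(z)=\Big(P(z)/n,\ n^{-1}\sum_ix_ix_i^\top\Big).
\]
A pair of matrices is treated as one block-diagonal matrix. We call $x_1,\dots,x_n$ and $\theta$ the \emph{blocks} of $z$. By an $h$-net we mean an $h$-net, of size polynomial in $1/h$, of the ball of radius $R$ or of $\cT$. The algorithm has a mesh parameter $h\in(0,1]$ and three steps.

\begin{itemize}
\item \emph{Step 1.} For each $k\le\lceil\sqrt{\log n}\,\rceil$, compute the best rank-$k$ approximation $Y_k$ of $Y$. Cluster its rows by a constant-factor approximation algorithm for $k$-means \citep{jain}.
\item \emph{Step 2.} For each $k$, list all $z\in\cZ$ whose positions are constant on the clusters and whose blocks lie in the $(1/k)$-nets. Let $z^{(0)}$ minimize $f$ over all the lists. If they are empty, take any point of $\cZ$.
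\item \emph{Step 3.} Repeat the following $\lceil n\log n\log(2/h)\rceil$ times. Among all points of $\cZ$ obtained by replacing one block by a point of its $h$-net, find the one with the smallest $f$. Move there if this decreases $f$. Output the last iterate $\hat z$.
\end{itemize}

The lists in Step 2 have $k^{O(k)}=n^{o(1)}$ elements. For fixed $r$, $m$ and $R$, the running time is therefore polynomial in $n$ and $1/h$. Exhaustive search over a coarse partition is a device from approximation schemes for dense problems \citep{frieze}.

For network data we take $h=D^{-1/2}$ and $Y=S/\lambda$. If $D<\log n$, we first set to zero every row and column of $S$ whose sum exceeds $2\bar gD$.

\section{Identifiability and Estimation Accuracy}
\subsection{Regularity conditions on the latent positions and interactions}
We compare the true model with a fixed \emph{reference model} $(\mu,\theta_\circ,\tau_\circ)$, which the algorithm does not know.

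\begin{assumption}\label{as:ref}
The law $\mu$ has a density, its support lies in the open ball of radius $R$, and $\int xx^\top d\mu=I_r$. Moreover $\theta_\circ\in\cT$, and $\bar B=\bar B_{\mu,\theta_\circ}$ satisfies $\sigma_{\min}(\bar B)>1/R$. In addition:
\begin{itemize}
\item in the MMLSM, $p_j>0$ and $B_j\ne0$ for all $j$, and $B_j\ne\pm B_k$ for $j\ne k$;
\item in the hyper-LSM, either $\tau_\circ=0$ or the origin is an interior point of $\supp\mu$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:true}
We have $z^*\in\cZ$ and $W_1(\mu_{z^*},\mu)+|\theta^*-\theta_\circ|+|\tau-\tau_\circ|\le\epsilon_0$, where $\epsilon_0>0$ is a sufficiently small constant depending only on $R$ and the reference model.
\end{assumption}

Positions drawn independently from $\mu$ and then normalized meet the requirement on $\mu_{z^*}$ with probability tending to one. The density need not be smooth or bounded below. In the MMLSM, $\bar B$ is automatically nonsingular if the $B_j$ are positive semidefinite with no common null vector, or if $\R^r$ is the direct sum of their ranges. In the hyper-LSM, the case $\tau_\circ=0$ covers all logistic models with $\rho=\tau$ below a small constant.

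\begin{remark}
Conditions of this kind are needed for $P^*$ to determine the model.
\begin{enumerate}
\item With the identity link, $P^*=U^*\bar BU^{*\top}$ depends on $\theta^*$ only through $\bar B$.
\item In a block model with $r$ distinct positions, $P^*$ has at most $r(r+1)/2$ distinct entries. This is fewer than the number of interaction parameters when $m\ge2$, or when $r\ge2$ in the hyper-LSM.
\item Let $p_1=p_2=1/2$, $B_1=\mathrm{diag}(1,1)$ and $B_2=\mathrm{diag}(1,-1)$, so that $\bar B$ is singular. Changing the sign of the second coordinate of any one vertex leaves $P^*$ unchanged.
\item If $\tau=1$, two classes with equal weights and $B_2=-B_1$ contribute only a constant to $P^*$.
\end{enumerate}
\end{remark}

\subsection{Uniqueness and stability of the projection}
Our first theorem does not need the assumptions above. On a probability space $(\Omega,\nu)$, a \emph{finite-rank kernel} is a finite sum $a(s,t)=\sum_k\alpha_k(s)\beta_k(t)$ with real measurable factors. Call it \emph{diffuse} if
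\[
a(s,t)-a(s,t')-a(s',t)+a(s',t')\ne0\qquad\text{for }\nu^{\otimes4}\text{-almost every }(s,s',t,t').
\]
When the positions have a density, $x^\top By$ is diffuse for every $B\ne0$. Adding intercepts or degree effects does not affect this property. Squared Euclidean distances are diffuse as well.

\begin{theorem}[Uniqueness of nonlinear low-rank decompositions]\label{thm:unique}
Let $g=g_\tau$ and $p_1,\dots,p_m>0$. Let $a_1,\dots,a_m$ be finite-rank kernels such that all $a_j$, and all $a_j\pm a_k$ with $j\ne k$, are diffuse. Suppose that
\[
\sum_{j=1}^mp_j\,g(a_j)=\sum_{j=1}^m\tilde p_j\,g(\tilde a_j)\qquad\nu^{\otimes2}\text{-almost everywhere},
\]
where $\tilde p_j\ge0$ and the $\tilde a_j$ are kernels of arbitrary finite rank. Then, up to a null set, $\Omega$ has a countable partition with the following property. On each product of two cells there is a permutation $\varsigma$ such that $\tilde p_{\varsigma(j)}g(\tilde a_{\varsigma(j)})=p_jg(a_j)$ for all $j$. If $\tau>0$, then moreover $\tilde p_{\varsigma(j)}=p_j$ and $\tilde a_{\varsigma(j)}=a_j$.
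\end{theorem}

In particular, for the logistic link and distinct weights, the decomposition is unique up to a single relabelling. The next theorem identifies all parameters of both models, globally and to first order.

\begin{theorem}[Identifiability from the projection]\label{thm:ident}
Suppose Assumption~\ref{as:ref} holds, and let $g=g_{\tau_\circ}$.

(a) Let $(x,\tilde x)$ be a bounded random pair with $x\sim\mu$, $\tilde x\sim\tilde\mu$ and $\E\tilde x\tilde x^\top=I_r$, and let $(y,\tilde y)$ be an independent copy. Let $\tilde\theta\in\cT$ be such that $\bar B_{\tilde\mu,\tilde\theta}$ is nonsingular. If $K_{\mu,\theta_\circ}(x,y)=K_{\tilde\mu,\tilde\theta}(\tilde x,\tilde y)$ almost surely, then $\tilde x=Ox$ for an orthogonal matrix $O$, and $\tilde\theta$ is $\theta_\circ$ rotated by $O$, up to relabelling.

(b) Let $(x,\xi)$ be a bounded random pair with $x\sim\mu$ and $\E\xi x^\top=0$, and let $(y,\eta)$ be an independent copy. Let $\mu_s$ be the law of $x+s\xi$. If
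\begin{equation}\label{eq:lin}
\frac{d}{ds}\Big|_{s=0}K_{\mu_s,\theta_\circ+s\dot\theta}(x+s\xi,\,y+s\eta)=0\quad\text{almost surely},
\end{equation}
then $\xi=0$ almost surely and $\dot\theta=0$.
\end{theorem}

The number of parameters grows with $n$, so identifiability does not by itself give a rate. The following bound is uniform in $n$ and holds on the whole feasible set.

\begin{theorem}[Lipschitz inverse]\label{thm:stable}
Under Assumptions~\ref{as:ref} and~\ref{as:true},
\[
\dist(z,z^*)\le C\fro{\Psi(z)-\Psi(z^*)}\qquad\text{for all }z\in\cZ .
\]
\end{theorem}

\subsection{Error bounds of the estimates}
\begin{theorem}[Deterministic guarantee]\label{thm:algo}
Suppose Assumptions~\ref{as:ref} and~\ref{as:true} hold and $n\ge C$. For every matrix $Y$ and every $h\in(0,1]$, the output of the algorithm satisfies
\[
\dist(\hat z,z^*)\le C\big(n^{-1}\|Y-P^*\|+h\big).
\]
\end{theorem}

\begin{theorem}[The projection attains the oracle rate]\label{thm:main}
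Suppose Assumption~\ref{as:ref} holds, $n\ge C$ and $D\ge1$.

(a) Under Assumption~\ref{as:true}, the estimator computed from $S$ satisfies
\[
\dist^2(\hat z,z^*)\le C/D
\]
with probability at least $1-Cn^{-1/2}$.

(b) Fix $\theta^*\in\cT$ and $\tau$ with $|\theta^*-\theta_\circ|+|\tau-\tau_\circ|\le\epsilon_0/2$. Let $\check U$ be any estimator that uses the full adjacency tensor, $\theta^*$ and the layer labels. There is a $U^*$ satisfying Assumption~\ref{as:true} for which, with probability at least $c$,
\[
\min_{O^\top O=I_r}n^{-1}\fro{\check U-U^*O}^2\ge c/D .
\]
\end{theorem}

\subsection{Error bounds for specific hLSMs}
Throughout this subsection the conditions of Theorem~\ref{thm:main}(a) hold. Each bound holds with probability at least $1-Cn^{-1/2}$, after rotating and relabelling $\hat z$.

\subsubsection{Application 1: Mixture multi-layer networks}
\begin{corollary}\label{cor:mm}
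Let $\hat\Theta_j=\hat U\hat B_j\hat U^\top$. Then
\[
n^{-1}\fro{\hat U-U^*}^2+\sum_{j=1}^m\Big(|\hat p_j-p_j^*|^2+n^{-2}\fro{\hat\Theta_j-\Theta_j^*}^2\Big)\le\frac{C}{n\rho L}.
\]
If $n\rho L\le n^{2/3}$, the same bound holds when $S$ is replaced by the unweighted union of the layers.
\end{corollary}

For $\rho=1$ the rate is $(nL)^{-1}$, however large $L$ is. The corollary also covers $\rho\asymp n^{-2}$, where a layer has a bounded expected number of edges and cannot be classified consistently. At the other extreme $L=m$, it separates the components of one binary graph formed as the union of $m$ sparse latent space graphs.

\subsubsection{Application 2: Hypergraphs}
\begin{corollary}\label{cor:hy}
From the weighted clique expansion alone,
\[
n^{-1}\fro{\hat U-U^*}^2+\fro{\hat\bC-\bC^*}^2\le\frac{C}{n^2\rho}.
\]
\end{corollary}

The expected number of hyperedges is of order $n^3\rho$. The estimator is therefore consistent whenever this number is superlinear in $n$.

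\subsubsection{Application 3: Dynamic networks}
Corollary~\ref{cor:mm} recovers each regime, and the fraction of time spent in it, from the accumulated network. The number and spacing of the change points play no role. Their locations are of course not recoverable from $S$.

\section{Concluding remarks}
For the models studied here, passing to the dyadic projection costs at most a constant factor in the estimation of the latent positions, and leaves the interaction parameters estimable. The results have limits. The constants come from compactness and are not explicit, and they may be large for nearly linear or nearly discrete models. The numbers $r$ and $m$ are fixed and enter the exponent of the running time, so the algorithm is a proof of tractability; we have not tested it numerically. The lower bound concerns the positions, and $\theta^*$ may admit a faster rate. Degree effects are covered by Theorem~\ref{thm:unique} but not by the error bounds. Finally, Lemma~\ref{lem:pos} below identifies the positions in hypergraphs of any order, but we identify the interaction tensor only in order three.

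\section{Proofs}
\subsection{Proof of Theorem \ref{thm:unique}}
The kernels are only measurable. The first lemma reduces the problem to analytic ones.

\begin{lemma}\label{lem:cells}
Let $\nu$ be a Borel probability measure on $\R^N$. Up to a null set, $\R^N$ is a countable disjoint union of Borel cells $\Omega_a$ of positive measure, each contained in a connected analytic submanifold $M_a$, with the following property. An analytic function on $M_a\times M_b$ that vanishes $\nu^{\otimes2}$-almost everywhere on $\Omega_a\times\Omega_b$ vanishes identically.
\end{lemma}

\begin{proof}
Given a Borel set $\Omega'$ of positive measure, let $M$ be a connected analytic submanifold of least dimension with $\nu(M\cap\Omega')>0$. Let $\varphi\not\equiv0$ be analytic on $M$. At each zero of $\varphi$, some partial derivative of order at least zero, taken in a chart, vanishes while its gradient does not. By the implicit function theorem, the zeros are covered by countably many connected analytic submanifolds of lower dimension. They therefore meet $\Omega'$ in a null set.

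Thus an analytic function that vanishes almost everywhere on $M\cap\Omega'$ vanishes on $M$. A maximal disjoint family of such sets $M\cap\Omega'$ is countable and has full measure. The statement for products follows from Fubini's theorem, applied to one variable at a time.
\end{proof}

Fix connected analytic manifolds $M,M'$. Let $\cR$ be the ring of finite-rank kernels on $M\times M'$ with analytic factors. A kernel is \emph{additive} if it has the form $\alpha(s)+\beta(t)$. The exponential of an additive kernel in $\cR$ lies in $\cR$.

We use the following consequence of the theorem of \citet{ax}. If $h_1,\dots,h_q$ are power series in finitely many variables, without constant terms and linearly independent over $\mathbb Q$, then $\mathbb C(h_1,\dots,h_q,e^{h_1},\dots,e^{h_q})$ has transcendence degree at least $q+1$ over $\mathbb C$.

\begin{lemma}\label{lem:exp}
Let $a_j,c_j\in\cR$ be finitely many kernels such that no $a_j-a_k$ with $j\ne k$ is additive. If $\sum_jc_je^{a_j}=0$, then every $c_j=0$.
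\end{lemma}

\begin{proof}
By analyticity we may replace $M$ and $M'$ by coordinate balls. Suppose there is a nontrivial relation, and take one with the fewest nonzero terms. It has at least two, say $c_1,c_2\ne0$. For any coordinate derivative $\partial$ we have $\sum_j(\partial c_j+c_j\partial a_j)e^{a_j}=0$. Eliminating the first term between the two relations gives a shorter relation, which must be trivial. Hence
\[
c_1(\partial c_2+c_2\partial a_2)=c_2(\partial c_1+c_1\partial a_1).
\]
With $a=a_2-a_1$, this says that $c_2e^a/c_1$ is locally constant where $c_1\ne0$. So $c_2e^a=\kappa c_1$ everywhere, for a constant $\kappa$.

Let $\mathbb F$ be the field generated over $\mathbb C$ by the finitely many functions of $s$ that occur in $a,c_1,c_2$. Its transcendence degree is finite. For all $t$ in some open ball, $c_2(\cdot,t)\not\equiv0$. Fix $s_0$. For these $t$, both $h_t=a(\cdot,t)-a(s_0,t)$ and $e^{h_t}$ lie in $\mathbb F$. Since $a$ is not additive, the analytic map $t\mapsto h_t$ is not constant on the ball, and so takes uncountably many values. Arbitrarily many of these values are linearly independent over $\mathbb Q$. This contradicts Ax's theorem.
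\end{proof}

Let $\sigma=g_1$ be the logistic function. The comparison of poles in the next proof follows \citet{albertini}.

\begin{lemma}\label{lem:logit}
Let $c_0$ and $b_j,c_j,d_j$, $1\le j\le N$, lie in $\cR$, with $b_j\ne\pm b_k$ for $j\ne k$. Suppose that
\[
c_0+\sum_j\big(c_j\sigma(b_j)+d_j\sigma'(b_j)\big)=0 .
\]
Then $c_j=d_j=0$ for every $j$ such that $b_j$ is not additive.
\end{lemma}

\begin{proof}
The $\mathbb Q$-span of the $b_j$, modulo additive kernels, embeds $\mathbb Q$-linearly in $\R$. Let $\ell_j$ be the image of $b_j$. For an integer vector $\mathbf k$, the kernel $\mathbf k\cdot b$ is then additive if and only if $\mathbf k\cdot\ell=0$.

Multiplying the relation by $\prod_j(1+e^{b_j})^2$ gives $\sum_{\mathbf k}\gamma_{\mathbf k}e^{\mathbf k\cdot b}=0$, with $\gamma_{\mathbf k}\in\cR$ and $\mathbf k\in\{0,1,2\}^N$. By Lemma~\ref{lem:exp}, the terms with a given value of $\mathbf k\cdot\ell$ sum to zero. We may therefore multiply each term by $e^{\zeta\mathbf k\cdot\ell}$, for any $\zeta\in\mathbb C$. It follows that, for every $(s,t)$,
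\[
c_0+\sum_j\big(c_j\sigma(b_j+\zeta\ell_j)+d_j\sigma'(b_j+\zeta\ell_j)\big)=0
\]
as a meromorphic function of $\zeta$.

Suppose some $j$ has $\ell_j\ne0$ and $(c_j,d_j)\ne(0,0)$, and choose such a $j$ with $|\ell_j|$ largest. Fix $(s,t)$ at which $(c_j,d_j)\ne(0,0)$ and $b_k\ne\pm b_j$ for all $k\ne j$. The poles of $\sigma$ are the odd multiples of $\mathrm i\pi$; they are simple for $\sigma$ and double for $\sigma'$. So the $j$th term has a pole at $\zeta=(\mathrm i\pi-b_j)/\ell_j$. Another nonzero term $k$ can have a pole there only if $\ell_k/\ell_j$ is an odd integer and $b_k=b_j\ell_k/\ell_j$. By maximality this forces $b_k=\pm b_j$, which was excluded. The pole cannot cancel, a contradiction.
\end{proof}

We now prove the theorem. Map $\Omega$ into $\R^N$ by listing all factors of all $2m$ kernels, and apply Lemma~\ref{lem:cells} to the image of $\nu$. On each $M_a\times M_b$ the kernels belong to $\cR$ and the assumed identity holds everywhere. Since the cells have positive measure, diffuse kernels are not additive there.

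Suppose $\tau=0$. Group the $2m$ terms by their exponents modulo additive kernels. By Lemma~\ref{lem:exp} each group sums to zero. The $a_j$ lie in $m$ different groups, each of which must contain some $\tilde a_k$. Hence each contains exactly one, which proves the claim.

Suppose $\tau>0$, so that $g(a)=\tau^{-1}\sigma(a+\log\tau)$. Put $b_j=a_j+\log\tau$ and $\tilde b_j=\tilde a_j+\log\tau$. Merge the terms whose arguments agree up to sign, using $\sigma(-b)=1-\sigma(b)$. Lemma~\ref{lem:logit} gives
\[
p_j=\sum_{k:\,\tilde b_k=b_j}\tilde p_k-\sum_{k:\,\tilde b_k=-b_j}\tilde p_k\qquad\text{for each }j .
\]
So each $b_j$ equals some $\tilde b_k$. The $b_j$ are distinct, so this matching is a bijection. No $\tilde b_k$ then equals any $-b_j$, and the weights agree. \qed

\subsection{Proof of Theorem \ref{thm:ident}}
\subsubsection{The mixture multi-layer model}
(a) Apply Theorem~\ref{thm:unique} to the law of $(x,\tilde x)$, with $a_j=x^\top B_jy$. On each product of cells $\Omega_a\times\Omega_b$ we get
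\begin{equation}\label{eq:match}
\tilde x^\top\tilde B_{\varsigma(j)}\tilde y=x^\top B_jy+\kappa_j,\qquad\kappa_j=\log(p_j/\tilde p_{\varsigma(j)}).
\end{equation}
Multiply by $p_j$ and sum. The left side is a kernel of rank at most $r$, and the right side is $x^\top\bar By+\sum_jp_j\kappa_j$. Because $\mu$ has a density, the constant $1$ and the coordinates of $x$ are linearly independent on each cell. Hence $\sum_jp_j\kappa_j=0$ and the rank is exactly $r$. The coordinates of $x$ and of $\tilde x$ thus span the same space on $\Omega_a$. That is, $\tilde x=T_ax$ on $\Omega_a$ for an invertible matrix $T_a$.

The left side of \eqref{eq:match} is now bilinear in $(x,y)$, so every $\kappa_j=0$. The weighted sum becomes $T_a^\top\bar B_{\tilde\mu,\tilde\theta}T_b=\bar B$ for all $a,b$. Therefore all $T_a$ equal one matrix $O$, which is orthogonal by the normalization. Equation \eqref{eq:match} then identifies $\tilde\theta$.

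(b) Equation \eqref{eq:lin} reads
\[
\sum_j\big(\dot p_jg(a_j)+p_j\dot a_jg'(a_j)\big)=0,\qquad\dot a_j=\xi^\top B_jy+x^\top B_j\eta+x^\top\dot B_jy .
\]
Apply Lemma~\ref{lem:cells} to the law of $(x,\xi)$, followed by Lemma~\ref{lem:exp} if $\tau_\circ=0$ and by Lemma~\ref{lem:logit} otherwise. In both cases $\dot p_j+p_j\dot a_j=0$ almost surely. The function $\omega(x)=1-\bar u^\top x$ satisfies $\E\omega(x)x=0$ and $\E\omega(x)=\E\omega(x)^2>0$. Integrating against $\omega(x)\omega(y)$ gives $\dot p_j=0$, so $\dot a_j=0$. Integrating $\dot a_j$ against $xy^\top$ gives $\dot B_j=0$. Integrating it against $y$, over $(y,\eta)$ only, gives $B_j\xi=0$. Hence $\bar B\xi=0$ and $\xi=0$.

\subsubsection{The hypergraph model: latent positions}
In the next two lemmas, $K(x,y)=\E g(x^\top By)$ for any bounded random symmetric matrix $B$ with nonsingular mean $\bar B$. This kernel is analytic and symmetric. Locally uniformly in $x$,
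\begin{equation}\label{eq:origin}
K(x,y)=g(0)+g'(0)\,x^\top\bar By+O(|y|^2).
\end{equation}

\begin{lemma}\label{lem:field}
Let $J$ be analytic on $\R^{2r}$, with $J(x,0)=0$ and $\nabla_2J(x,0)$ linear in $x$. Let $(x,\xi)$ be a random pair in which $x$ has a density, and let $(y,\eta)$ be an independent copy. Suppose that, for one choice of sign,
\[
\xi^\top\nabla_1K(x,y)\pm\eta^\top\nabla_2K(x,y)+J(x,y)=0\quad\text{almost surely}.
\]
Then $\xi=Ax$ almost surely for some matrix $A$.
\end{lemma}

\begin{proof}
By continuity the identity holds for any two points in the support of $(x,\xi)$. Choose points $(y_a,\eta_a)$, $a\le r$, in the support such that the $y_a$ form a basis. They give $r$ linear equations for $\xi$, with coefficients analytic in $x\in\R^r$. At $x=0$ the coefficient vectors are $g'(0)\bar By_a$, which are independent. By Cramer's rule, $\xi=X(x)$ almost surely, where $qX$ is analytic on $\R^r$ for an analytic scalar function $q$ with $q(0)\ne0$.

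After multiplication by $q(x)q(y)$, the identity is analytic in $(x,y)$ and holds on a set of positive Lebesgue measure. It therefore holds wherever $q(x)q(y)\ne0$, and in particular near the origin. Setting $y=0$ gives $X(0)^\top\bar Bx=0$, so $X(0)=0$. The gradient in $y$ at $y=0$ then gives
\[
g'(0)\big(\bar BX(x)\pm\mathrm dX(0)^\top\bar Bx\big)+\nabla_2J(x,0)=0,
\]
where $\mathrm dX$ is the Jacobian matrix. Hence $X$ is linear.
\end{proof}

\begin{lemma}\label{lem:pos}
Let $K$ and $\tilde K$ be two kernels of the above form, with nonsingular means $\bar B$ and $\bar B'$. Let $(x,\tilde x)$ be bounded, with $\E xx^\top=\E\tilde x\tilde x^\top=I_r$, and let the law $\mu$ of $x$ have a density. Suppose that $g=g_0$, or that the origin is interior to $\supp\mu$. If $K(x,y)=\tilde K(\tilde x,\tilde y)$ almost surely for an independent copy $(y,\tilde y)$, then $\tilde x=Ox$ for an orthogonal matrix $O$.
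\end{lemma}

\begin{proof}
Let $\nu$ be the law of $(x,\tilde x)$. Call a point $(y,\tilde y)\in\R^{2r}$ \emph{matched} if $K(x,y)=\tilde K(\tilde x,\tilde y)$ for all $(x,\tilde x)\in\supp\nu$. By continuity, every point of $\supp\nu$ is matched.

\emph{A local change of coordinates.} Choose $(y_a,\tilde y_a)\in\supp\nu$ such that $y_1,\dots,y_r$ form a basis. Put $F=(K(\cdot,y_a))_{a\le r}$ and $\tilde F=(\tilde K(\cdot,\tilde y_a))_{a\le r}$. The Jacobian of $F$ is invertible at the origin, hence almost everywhere. So $F(x)=\tilde F(\tilde x)$ has a density. By Sard's theorem, the Jacobian of $\tilde F$ at $\tilde x$ is almost surely invertible.

Take a point of $\supp\nu$ at which both Jacobians are invertible. Near it, the support lies on the graph of the analytic diffeomorphism $\phi=\tilde F^{-1}\circ F$, defined on a ball $\cU$. This part of the support projects onto a subset of $\cU$ of positive Lebesgue measure. By analyticity, $(x,\phi(x))$ is matched for every $x\in\cU$, and
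\begin{equation}\label{eq:phi}
K(x,y)=\tilde K(\phi(x),\phi(y))\qquad\text{for all }x,y\in\cU .
\end{equation}

\emph{Matched points near the origin: the interior case.} For $v\ne0$ and large $k$, the point $y_k=v/k$ lies in $\supp\mu$. Choose $\tilde y_k$ with $(y_k,\tilde y_k)\in\supp\nu$. Any limit point $\tilde y_0$ of $\tilde y_k$ has $(0,\tilde y_0)\in\supp\nu$. So $\tilde K(\cdot,\tilde y_0)=g(0)$ on the open set $\phi(\cU)$, and hence on $\R^r$. The gradient at the origin gives $\bar B'\tilde y_0=0$. Thus $(y_k,\tilde y_k)\to(0,0)$, and the direction of $y_k$ is arbitrary.

\emph{Matched points near the origin: the case $g=g_0$.} Let $X(x)=\mathrm d\phi(x)^{-1}\phi(x)$. Since $\tilde K(t\tilde x,\tilde y)=\tilde K(\tilde x,t\tilde y)$, equation \eqref{eq:phi} gives
\[
X(x)^\top\nabla_1K(x,y)=X(y)^\top\nabla_2K(x,y)\qquad\text{on }\cU^2 .
\]
By Lemma~\ref{lem:field}, applied to the uniform law on $\cU$, we have $X(x)=Ax$. Fix $x\in\cU$ and put $x_s=e^{sA}x$. Then $\phi(x_s)=e^s\phi(x)$ for small $|s|$. By analyticity in $s$, for every real $s$ the point $(x_s,e^s\phi(x))$ is matched, and $K(x_s,y)=\tilde K(e^s\phi(x),\phi(y))$ for $y\in\cU$. In particular $K(x_s,y)\to1$ on $\cU$ as $s\to-\infty$.

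We claim that $x_s\to0$. Fix $y\in\cU$ and put $Z_s=x_s^\top By$. For small $\kappa>0$,
\[
\E e^{Z_s}(e^{\kappa Z_s}-1)^2=K(x_s,(1+2\kappa)y)-2K(x_s,(1+\kappa)y)+K(x_s,y)\to0 .
\]
Together with $\E e^{Z_s}\to1$, this gives $\E[e^{Z_s};|Z_s|\le\beta]\to1$ for every $\beta>0$. So $\liminf\Prob(|Z_s|\le\beta)\ge e^{-\beta}$ for every $\beta>0$, and $Z_s\to0$ in probability. Letting $y$ run through a basis shows that $Bx_s\to0$ in probability. If $|x_s|\ge c$ along a sequence, a limit point $v$ of $x_s/|x_s|$ satisfies $Bv=0$ almost surely. This contradicts the nonsingularity of $\bar B$ and proves the claim. We again have matched points tending to $(0,0)$, and now the directions $\phi(x)$ of their second coordinates span $\R^r$.

\emph{Conclusion.} Along any of these sequences, \eqref{eq:origin} gives
\[
x^\top\bar By_k=\tilde x^\top\bar B'\tilde y_k+O(|y_k|^2+|\tilde y_k|^2)\qquad\text{uniformly on }\supp\nu .
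\]
Taking $L^2(\nu)$ norms shows that $|y_k|\asymp|\tilde y_k|$. Divide by $|y_k|$ and pass to a subsequence. We obtain $x^\top\bar Bv=\tilde x^\top\bar B'\tilde v$ on $\supp\nu$, where $v$ and $\tilde v$ are nonzero and have the limiting directions of $y_k$ and $\tilde y_k$. In the first case the vectors $v$ span $\R^r$, and in the second the vectors $\tilde v$ do. So the coordinates of $x$ and of $\tilde x$ are orthonormal bases of the same subspace of $L^2(\nu)$.
\end{proof}

\subsubsection{The hypergraph model: interaction tensor}
Write $\theta_\circ=\bC$ and $\Phi(b)=\int g(b^\top w)\,\mu(dw)$, so that $K(x,y)=\Phi(\bC(x,y,\cdot))$. We reduce both parts of the theorem to the same equation for a symmetric tensor $\bD$.

In (a), Lemma~\ref{lem:pos} lets us rotate so that $\tilde x=x$. With $\bD=\tilde\bC-\bC$, analyticity gives
\[
\Phi\big(\bC(x,y,\cdot)+\bD(x,y,\cdot)\big)=\Phi\big(\bC(x,y,\cdot)\big)\qquad\text{on }\R^{2r}.
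\]
In (b), let $\bD=\dot\theta$, and let $(w,\zeta)$ be a further copy of $(x,\xi)$. Lemma~\ref{lem:field} applies to \eqref{eq:lin} with
\[
J(x,y)=\E_{w,\zeta}\big[g'(\bC(x,y,w))\{\bC(x,y,\zeta)+\bD(x,y,w)\}\big].
\]
So $\xi=Ax$ with $A=\E\xi x^\top=0$. What remains of \eqref{eq:lin} is, by analyticity,
\[
\big\langle\nabla\Phi(\bC(x,y,\cdot)),\bD(x,y,\cdot)\big\rangle=0\qquad\text{on }\R^{2r}.
\]

In both cases the terms of degree one in $x$ give $\bD(\bar u,\cdot,\cdot)=0$. Now put $x=\bar u+sv$, so that $\bD(x,y,\cdot)=s\bD(v,y,\cdot)$ and $\bC(x,y,\cdot)=\bar By+O(s)$. Dividing by $s$ and letting $s\to0$ gives
\[
\big\langle\nabla\Phi(\bar By),\bD(v,y,\cdot)\big\rangle=0\qquad\text{for all }v,y .
\]
Thus $\Phi$ is invariant under the linear maps $e^{sA_v}$, where $A_vb=\bD(v,\bar B^{-1}b,\cdot)$.

All these maps preserve one positive definite quadratic form $b^\top\Sigma b$. If $\tau_\circ<1$, then $g''(0)>0$, and we take $\Sigma=\nabla^2\Phi(0)=g''(0)I_r$. If $\tau_\circ=1$, all odd derivatives of $g$ at zero are nonzero. The odd moments of $\mu$ are then preserved by $w\mapsto e^{sA_v^\top}w$. Let $\check\mu$ be the law of $-w$. The compactly supported signed measure $\mu-\check\mu$ is determined by these moments, so it is preserved too. It has a density, and it is nonzero because $\bar B\ne0$ forces $\bar u\ne0$. We take $\Sigma=\int ww^\top d|\mu-\check\mu|$.

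It follows that $b^\top\Sigma A_vb=0$ for all $b$ and $v$. The trilinear form $Q(v,y,w)=\bD(v,y,\Sigma\bar Bw)$ is therefore symmetric in its first two arguments and antisymmetric in its last two. As in the uniqueness proof for the Levi-Civita connection,
\[
Q(v,y,w)=Q(y,v,w)=-Q(y,w,v)=-Q(w,y,v)=Q(w,v,y)=Q(v,w,y)=-Q(v,y,w).
\]
So $Q=0$ and $\bD=0$. \qed

\subsection{Proof of Theorem \ref{thm:stable}}
In both models we can write
\begin{equation}\label{eq:H}
P(z)_{ii'}=n^{-1}\sum_{l=1}^nH(x_i,x_{i'},x_l,\theta),
\end{equation}
where $H$ is jointly smooth in its arguments and in $\tau$. Let $K^*=K_{\mu_{z^*},\theta^*}$.

\begin{lemma}\label{lem:node}
Under Assumptions~\ref{as:ref} and~\ref{as:true}, for all $x,\tilde x$ in the ball of radius $R$,
\[
n^{-1}\sum_i\big(K^*(x,u_i)-K^*(\tilde x,u_i)\big)^2\ge c|x-\tilde x|^2 .
\]
\end{lemma}

\begin{proof}
For the reference kernel, $K(x,y)-K(\tilde x,y)=(x-\tilde x)^\top\Gamma(y)$, where $\Gamma(y)=\int_0^1\nabla_1K(\tilde x+s(x-\tilde x),y)\,ds$. For $v\ne0$, the analytic function $v^\top\Gamma$ has gradient $g'(0)\bar Bv\ne0$ at the origin. So it is nonzero $\mu$-almost everywhere. Hence $\int\Gamma\Gamma^\top d\mu$ is positive definite, uniformly in $(x,\tilde x)$ by compactness. Passing to the true model changes this matrix by $O(\epsilon_0)$.
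\end{proof}

We argue by contradiction, in the manner of inverse bounds for finite mixtures \citep{chen}. The additional difficulty is that the error might concentrate on a vanishing fraction of the vertices. Lemma~\ref{lem:node} will exclude this.

If the theorem fails for every $\epsilon_0$, there are true models with $(\mu_{z^*},\theta^*,\tau)\to(\mu,\theta_\circ,\tau_\circ)$, and points $z\in\cZ$ with $\dist(z,z^*)>0$, such that
\begin{equation}\label{eq:contra}
\fro{\Psi(z)-\Psi(z^*)}=o\big(\dist(z,z^*)\big).
\end{equation}
We suppress the index of the sequence and pass to subsequences freely. The empirical law of $(u_i,x_i)$ and the parameter $\theta$ converge. The left side of \eqref{eq:contra} tends to zero, so the limits satisfy the hypotheses of Theorem~\ref{thm:ident}(a).

Rotate $z$ so as to minimize $\sum_i|x_i-u_i|^2$, and relabel its classes. By Theorem~\ref{thm:ident}(a), $\delta:=\|z-z^*\|\to0$. Put $\xi_i=(x_i-u_i)/\delta$ and $\dot\theta=(\theta-\theta^*)/\delta$, so that
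\begin{equation}\label{eq:unit}
n^{-1}\sum_i|\xi_i|^2+|\dot\theta|^2=1 .
\end{equation}
Optimality of the rotation makes $n^{-1}\sum_i\xi_iu_i^\top$ symmetric. The second block of \eqref{eq:contra} shows that its symmetric part tends to zero. So the matrix itself tends to zero.

Let $e_i$ be the root mean square of the $i$th row of $(P(z)-P^*)/\delta$. By \eqref{eq:contra}, $n^{-1}\sum_ie_i^2\to0$. Smoothness gives
\[
P(z)_{ii'}-P^*_{ii'}=K^*(x_i,u_{i'})-K^*(u_i,u_{i'})+O(\delta|\xi_{i'}|+\delta).
\]
Taking root mean squares over $i'$ and using Lemma~\ref{lem:node}, we obtain
\begin{equation}\label{eq:ui}
|\xi_i|\le C(1+e_i)\qquad\text{for every }i .
\end{equation}
Hence the empirical law of $(u_i,\xi_i)$ converges, together with its second moments, to the law of a bounded pair $(x,\xi)$. This pair has $x\sim\mu$ and $\E\xi x^\top=0$. By \eqref{eq:unit}, $\E|\xi|^2+|\dot\theta|^2=1$ in the limit.

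Finally, expand \eqref{eq:H} to first order around $z^*$. The remainder in $(P(z)-P^*)_{ii'}/\delta$ is at most $C\delta(1+|\xi_i|^2+|\xi_{i'}|^2)$. From \eqref{eq:ui} and $\delta|\xi_i|\le2R$ we have $\delta|\xi_i|^2\le C(\delta+e_i)$. So the remainder tends to zero in mean square, and by \eqref{eq:contra} the linear term does too. In the limit this is equation \eqref{eq:lin}. Theorem~\ref{thm:ident}(b) gives $\xi=0$ and $\dot\theta=0$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:algo}}
Let $\epsilon=\|Y-P^*\|/n$. Since $\cZ$ is bounded, we may assume that $\epsilon+h$ is below a small constant. We take $\epsilon_0$ small enough that the constraint on $\sigma_{\min}$ holds within a constant distance of $z^*$.

\subsubsection{Smoothness in nuclear norm}
Multiply $H$ by a smooth cutoff equal to one on the relevant compact set, and expand it in a Fourier series with characters $\chi_a$. The coefficients $c_\alpha$ decay faster than any power of $|\alpha|$, uniformly in $\tau$. With the unit vectors $\boldsymbol\chi_a=n^{-1/2}(\chi_a(x_i))_{i\le n}$,
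\[
P(z)/n=\sum_\alpha c_\alpha\,\chi_{\alpha_4}(\theta)\,(\boldsymbol\chi_0^\top\boldsymbol\chi_{\alpha_3})\,\boldsymbol\chi_{\alpha_1}\boldsymbol\chi_{\alpha_2}^\top .
\]
Call a scalar $\varphi(\theta)$ or a vector $n^{-1/2}(\varphi(x_i))_{i\le n}$ a \emph{feature}. Each summand is $c_\alpha$ times a multilinear function of four features, of norm at most one for the nuclear norm. The functions $\varphi$ have $C^2$ norms polynomial in $|\alpha|$. The second block of $\Psi$ is a finite sum of bilinear functions of features.

Fix $z$, and let $\Lambda(\tilde z)$ be the part of $\Psi(\tilde z)-\Psi(z)$ that is linear in the increments of the features. Summing over $\alpha$ gives
\begin{equation}\label{eq:nuc}
\|\Psi(\tilde z)-\Psi(z)\|_*\le C\|\tilde z-z\|,\qquad\|\Psi(\tilde z)-\Psi(z)-\Lambda(\tilde z)\|_*\le C\|\tilde z-z\|^2 .
\end{equation}

For $z\in\cZ$, rotate and relabel $z^*$ so that $\delta:=\dist(z,z^*)=\|z-z^*\|$. This does not change $\Psi(z^*)$. Put $\sQ=\Psi(z)-\Psi(z^*)$ and $\sN=((Y-P^*)/n,0)$. Then $f(z)=\fro{\sQ-\sN}^2$, and $|\langle\sN,V\rangle|\le\epsilon\|V\|_*$ for all $V$. By \eqref{eq:nuc} and Theorem~\ref{thm:stable}, the excess loss $\cE(z)=f(z)-f(z^*)=\fro{\sQ}^2-2\langle\sN,\sQ\rangle$ satisfies
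\begin{equation}\label{eq:excess}
c\delta^2-C\epsilon^2\le\cE(z)\le C(\delta^2+\epsilon^2).
\end{equation}

\subsubsection{Error of the initialization}
Partition the ball into at most $k$ sets of diameter $Ck^{-1/r}$. This gives a matrix $M$ with at most $k$ distinct rows and $\fro{M-P^*}\le Cnk^{-1/r}$. From $\fro{Y_k-Y}\le\fro{M-Y}$ we get
\[
\fro{Y_k-P^*}^2-\fro{M-P^*}^2\le2\langle Y-P^*,Y_k-M\rangle\le2\sqrt{2k}\,n\epsilon\,\fro{Y_k-M}.
\]
Hence $\fro{Y_k-P^*}\le Cn\beta$, where $\beta=k^{-1/r}+\sqrt k\,\epsilon$. Let $\hat M$ be the matrix of cluster centers found in Step 1. Then $\fro{\hat M-Y_k}\le C\fro{M-Y_k}$, so $\fro{\hat M-P^*}\le Cn\beta$.

In each cluster, choose the vertex whose row of $P^*$ is closest to the center. Write $i_0$ for the vertex chosen in the cluster of $i$. By Lemma~\ref{lem:node},
\[
cn|u_i-u_{i_0}|^2\le|P^*_{i\cdot}-P^*_{i_0\cdot}|^2\le4|P^*_{i\cdot}-\hat M_{i\cdot}|^2 .
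\]
Rounding the $u_{i_0}$ and $\theta^*$ to the nets gives a point within $C\beta$ of $z^*$. For small $\beta$ it is feasible, so it appears in Step 2 and $\cE(z^{(0)})\le C\beta^2$. Taking first $k$ large, then $\epsilon$ small and $n$ large, makes $\cE(z^{(0)})$ smaller than any prescribed constant.

\subsubsection{Progress of one step}
We show that there are constants $C_1$ and $\delta_1$ such that, whenever $C_1(\epsilon+h)\le\delta\le\delta_1$, some move in Step 3 decreases $f$ by at least $c\delta^2/n$.

Let $d_i=|x_i-u_i|$, and call the vertices in $\cF=\{i:d_i>\sqrt\delta\}$ \emph{far}. Then $|\cF|\le n\delta$. Fix a small $t\in(0,1)$. For each block we define one move and one weight.
\begin{itemize}
\item A far vertex moves to the net point nearest to $u_i$, and has weight $w_i=t$.
\item Any other vertex moves to the net point nearest to $x_i+t(u_i-x_i)$, and has weight $w_i=1$.
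\item The block $\theta$, indexed by $i=0$, moves to the net point nearest to $\theta+t(\theta^*-\theta)$, and has weight $w_0=1$.
\end{itemize}
Let $z_{[i]}$ be $z$ after the $i$th move alone, and let $\Delta_i=\Psi(z_{[i]})-\Psi(z)$. These points are feasible when $\delta_1$ is small.

By Taylor's theorem, $w_i$ times the increment of $\varphi(x_i)$ equals $t(\varphi(u_i)-\varphi(x_i))$ plus an error. The error is at most $C\|\varphi\|_{C^2}h$ for far vertices and $C\|\varphi\|_{C^2}(d_i^2+h)$ for the others. The same holds for $\theta$. Also $n^{-1}\sum_{i\notin\cF}d_i^4\le\delta^3$. Since $\Lambda$ is linear in the increments,
\[
\Big\|\sum_iw_i\Lambda(z_{[i]})-t\Lambda(z^*)\Big\|_*\le C(\delta^{3/2}+h).
\]
Combining this with \eqref{eq:nuc} and $\sum_i\|z_{[i]}-z\|^2\le C\delta^2$ gives
\begin{equation}\label{eq:sum}
\Big\|\sum_iw_i\Delta_i+t\sQ\Big\|_*\le C(\delta^{3/2}+h).
\end{equation}

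For the blocks outside $\cF$, \eqref{eq:nuc} gives $\sum_{i\notin\cF}\fro{\Delta_i}^2\le C(t^2\delta^2+h^2)$. For the far vertices we need a bound with leading constant one. Let $i\in\cF$. For $i'\ne i$,
\[
P(z_{[i]})_{ii'}=P^*_{ii'}+O(d_{i'}+\delta).
\]
The move changes $P_{ii}$ by $O(d_i)$. It changes the entries outside row and column $i$, and the second block of $\Psi$, by $O(d_i/n)$. Writing $\sQ_i$ for the $i$th row of $(P(z)-P^*)/n$, we obtain
\[
\fro{\Delta_i}\le\sqrt2\,|\sQ_i|+C\delta/\sqrt n+Cd_i/n .
\]
If $\cF$ is nonempty, then $1/n\le|\cF|/n\le\delta$. So the squares of the last two terms sum over $\cF$ to at most $C\delta^3$. The rows and the columns indexed by $\cF$ overlap only in $\cF\times\cF$, so by symmetry
\[
2\sum_{i\in\cF}|\sQ_i|^2\le\fro{\sQ}^2+Cn^{-2}\sum_{i,i'\in\cF}(d_i^2+d_{i'}^2+\delta^2)\le\fro{\sQ}^2+C\delta^3 .
\]
Minkowski's inequality and $\fro{\sQ}\le C\delta$ now give $\sum_{i\in\cF}\fro{\Delta_i}^2\le\fro{\sQ}^2+C\delta^{5/2}$.

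Together with \eqref{eq:sum}, these bounds yield
\begin{align*}
\sum_iw_i\big(f(z_{[i]})-f(z)\big)&=2\Big\langle\sQ-\sN,\sum_iw_i\Delta_i\Big\rangle+\sum_iw_i\fro{\Delta_i}^2\\
&\le-t\fro{\sQ}^2+Ct^2\delta^2+C\delta^{5/2}+C\delta(\epsilon+h).
\end{align*}
By Theorem~\ref{thm:stable}, $\fro{\sQ}\ge c\delta$. Choose $t$ small, then $\delta_1$ small and $C_1$ large. The right side is then at most $-c\delta^2$. The weights sum to at most $n+1$, which proves the claim.

\subsubsection{Induction step}
By \eqref{eq:excess}, there are constants $C_2,c_2$ such that $C_2(\epsilon+h)^2\le\cE(z)\le c_2$ implies both $C_1(\epsilon+h)\le\delta\le\delta_1$ and $\delta^2\ge c\,\cE(z)$. In this range each step multiplies $\cE$ by at most $1-c/n$. The initialization has $\cE(z^{(0)})\le c_2$, and $\cE$ never increases. For large $n$, Step 3 therefore ends with $\cE(\hat z)\le C(\epsilon+h)^2$. The theorem follows from \eqref{eq:excess}. \qed

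\subsection{Proof of Theorem \ref{thm:main}}
\subsubsection{Upper bound}
In the MMLSM, $\E S=\lambda P^*$. In the hyper-LSM, triples with repeated indices give $\|\E S-\lambda P^*\|\le C\lambda\le C\sqrt D$. By Theorem~\ref{thm:algo}, it suffices to show that
\begin{equation}\label{eq:conc}
\|\lambda Y-\E S\|\le C\sqrt D\qquad\text{with probability at least }1-Cn^{-1/2}.
\end{equation}

In the hyper-LSM, split $S_{ii'}$, for $i<i'$, according to whether the third vertex lies below $i$, between $i$ and $i'$, or above $i'$. Each hyperedge contributes to exactly one pair in each of the three parts. So in both models $S$ is a sum of at most three symmetric matrices, each with independent entries on and above the diagonal. Every such entry $W$ is a sum of independent Bernoulli variables, with $\E W\le\bar\lambda:=\bar g\lambda$. In particular $\Prob(W\ge k)\le\bar\lambda^k$. Put $d=n\bar\lambda$.

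\emph{The case $D\ge\log n$.} We use Corollary 3.12 and Remark 3.13 of \citet{bvh}. Consider a symmetric matrix with independent centered entries bounded by $b$, whose variances sum to at most $d$ in each row. Its norm exceeds $C\sqrt d+s$ with probability at most $n\exp(-cs^2/b^2)$.

We have $\Prob(|W-\E W|>b)\le n^{-4}$ with $b=8$ if $\bar\lambda\le n^{-1/2}$. Otherwise, Bernstein's inequality gives the same bound with $b=C(\sqrt{\bar\lambda\log n}+\log n)$. In both cases $b\sqrt{\log n}\le C\sqrt d$. Truncating the centered entries at $b$ changes none of them with probability at least $1-n^{-2}$, and shifts their means by at most $\sqrt{\bar\lambda}\,n^{-2}$. The cited bound gives \eqref{eq:conc}.

\emph{The case $D<\log n$.} We use the main theorem of \citet{llv}. For a graph with independent edges of probability at most $d/n$ and adjacency matrix $A$, the following holds with probability at least $1-1/n$. If all edges at any set of at most $10n/d$ vertices are deleted, and the resulting graph $A'$ has maximum degree $d'$, then $\|A'-\E A\|\le C(\sqrt d+\sqrt{d'})$.

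Let $\mathcal I$ be the set of deleted rows. Each row sum of $S$ has mean at most $d$ and variance at most $2d$, so $\E|\mathcal I|\le2n/d$. Changing one Bernoulli variable changes $|\mathcal I|$ by at most three, and the means of all these variables sum to at most $nd$. By the Efron--Stein inequality, $\mathrm{Var}|\mathcal I|\le9nd$. Hence $\Prob(|\mathcal I|>10n/d)\le d^3/n$.

Write each part of $S$ as the loopless graph with entries $\min(W,1)$ plus a nonnegative remainder. A given row of the entries $(W-1)_+$ sums to two or more with probability at most $n\bar\lambda^3+n^2\bar\lambda^4$. So, with probability at least $1-2d^4/n$, the remainder has row sums at most two. Its expectation has bounded row sums as well. The cited theorem, with $d'\le2d$, gives \eqref{eq:conc} because $d\le\bar g\log n$.

\subsubsection{Lower bound}
Let $n'=\lfloor n/2\rfloor$ and $\kappa=c_0D^{-1/2}$, with $c_0$ small, and let $e$ be a unit vector. Choose $v_1,\dots,v_n$ with $v_{2i-1}=v_{2i}$ and with empirical law close to $\mu$. After a linear map close to the identity, we may assume $n^{-1}\sum_iv_iv_i^\top=I_r-(2n'/n)\kappa^2ee^\top$. For $\omega\in\{\pm1\}^{n'}$, define $U_\omega$ by
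\[
u_{2i-1}=v_{2i}+\omega_i\kappa e,\qquad u_{2i}=v_{2i}-\omega_i\kappa e,
\]
with $u_n=v_n$ if $n$ is odd. Every $U_\omega$ is normalized and satisfies Assumption~\ref{as:true}. The matrices $U_\omega^\top U_{\omega'}$ are symmetric and positive definite, so the identity is the optimal rotation between any two of them. The loss between them is thus $8\kappa^2/n$ times their Hamming distance.

Changing one sign affects $O(D/\rho)$ Bernoulli variables, each with Kullback--Leibler divergence $O(\rho\kappa^2)$. The total is at most $1/2$ for small $c_0$. Replace $\check U$ by the nearest $U_\omega$ modulo rotations, which increases the loss by a factor of at most four. By Assouad's lemma \citep[Theorem 2.12]{tsybakov}, this estimator has expected loss at least $c\kappa^2$ for some $\omega$. Its loss never exceeds $4\kappa^2$, so it is at least $c\kappa^2/2$ with probability at least $c/8$. \qed

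\subsection{Proof of Corollaries \ref{cor:mm} and \ref{cor:hy}}
The bounds based on $S$ follow from Theorem~\ref{thm:main}(a), since $n^{-1}\fro{\hat\Theta_j-\Theta_j^*}\le C\|\hat z-z^*\|$. The unweighted union of the layers has independent Bernoulli entries with means $\lambda P^*_{ii'}+O(\lambda^2)$. The proof of \eqref{eq:conc} applies to it unchanged. Theorem~\ref{thm:algo} then gives $\dist^2(\hat z,z^*)\le C(1/D+\lambda^2)$, and $\lambda^2=D^2/n^2\le1/D$ when $D\le n^{2/3}$. \qed

\end{document}
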